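# The Limits of Prompt Portfolios in Federated Learning: Sharp Bounds and an Optimal Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing the text features of several prompts is a common way to adapt a frozen vision-language model across clients. Pan, Huang and Shi modelled such a mixture as an investment portfolio and analyzed the combination of one global and one local prompt. We determine how much a portfolio of any fixed size can gain in their model. Let $R_G$ and $R_L$ be the ratios of task-relevant to task-irrelevant coefficients given by a global and a local gradient step. For smooth activations and nondegenerate class prompts, the best income-to-risk ratio of $r$ global and $s$ local prompts is proportional to $R_G^{2r-1}+R_L^{2s-1}$, up to constant factors. A hedging method attains this rate on every client after one communication round. The matching bound holds on most clients, for all mixing coefficients and all prompts produced by gradient flow with bounded example weights. Consequently, with $L$ task-irrelevant features, the sample complexity of $m$ prompts is $\Theta(L^{1/(2m-1)})$. A global–local pair gains only a constant factor, whereas a prompt mixed with a negative multiple of itself cubes the coefficient ratio.

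## 1 Introduction

Prompt-based federated learning keeps a vision-language model frozen and trains only its prompts. A prompt can be trained locally, as in CoOp [2], or averaged over clients, as in PromptFL [3].

Pan, Huang and Shi [1] introduced a feature learning model for this setting. The test margin in their model is Gaussian, and they interpret its mean as income and its standard deviation as risk. Their method, PromptFolio, mixes the text features of a global and a local prompt. Taking the two risks to be nonnegatively correlated, they derive a diversification benefit and an optimal mixing coefficient.

That analysis optimizes the mixture of two given prompts. It leaves open which prompts should be mixed and how much any mixture can gain. The answer depends on a distinctive choice made in [1]: prompts are mixed *after* the nonlinear text encoder. Each output coordinate of the encoder is an odd function $F$ of one prompt coefficient, so

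$$
\tfrac14F(3u)+\tfrac34F(-u)=F'''(0)\,u^3+O(u^5).
$$

The linear terms cancel, as in a hedge. This suppresses the many small task-irrelevant coefficients far more than the few large task-relevant ones. We show that this mechanism accounts for all that a portfolio can gain beyond a constant factor.

Our contributions are as follows.

- **An optimal method.** PromptHedge uses $r$ global and $s$ local prompts and reaches an income-to-risk ratio of order $(R_G^{2r-1}+R_L^{2s-1})/(\sigma_p\sqrt L)$, where $\sigma_p$ is the noise level (Theorem 5.1).
- **A matching lower bound on the test error.** No portfolio in the class of Section 4 improves this order on more than a small fraction of clients plus $r$ exceptions, even if it is chosen with knowledge of the test distribution. Without negative weights, both exponents drop to one (Theorem 5.2).
- **A separation from PromptFolio.** The exponent-one bound also holds for PromptFolio with finite step size, any mixing coefficient and any number of local steps (Theorem 5.3). On explicit instances its error tends to $1/2$, while the error of two hedged prompts tends to zero (Section 6).

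## 2 Related Work

### 2.1 Prompt-based federated learning

The closest work is [1], whose model and portfolio interpretation we adopt. NLPrompt [4] uses the same encoder model to compare losses under label noise. FedMGP [5] trains several diverse prompt groups per client and analyzes how its aggregation rule suppresses noise. Optimal averaging of global and local estimators is studied in [6, 7].

Li et al. [8] prove a ceiling for blends of text and image prototypes. Wang, Bu and Liu [9] show that signed combinations of checkpoints can beat every single checkpoint in linear regression. Both analyze combinations of linear predictors. To our knowledge, no earlier work gives the optimal rate as a function of the number of prompts, or shows that an additional prompt changes its exponent.

### 2.2 Feature learning theory and moment methods

Several of our tools are borrowed. The accumulation of noise over irrelevant coordinates, and its removal by feature selection, is analyzed by Fan and Fan [10]. Our hedge is a soft form of such selection. Integrating a coordinatewise reparameterized gradient flow is standard [11], as is extracting monomials from an activation by finite differences [12].

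Our lower bound uses polynomial interpolation and moment tensors in the manner of Wu and Yang [13] and Doss et al. [14], who compare finite Gaussian mixtures. We combine these with the small-ball method [15] to obtain a bound that is uniform over signed, data-dependent portfolios.

## 3 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change between lines. They depend only on the activation, the number of prompts, and the parameters $B,\gamma,\varepsilon$ below.

### 3.1 Prompt-based federated learning

There are $K$ clients with $n$ examples each. Let $N=nK$, and let $I_k\subset[N]$ index the examples of client $k$. Client $k$ has a type $\tau(k)\in[S]$, and $\chi_k$ is the number of clients of that type.

The rows $\mathbf w_j$ of the frozen matrix $\mathbf W$ are nonzero and orthogonal. They consist of a global feature $\boldsymbol\mu_G$, local features $\boldsymbol\nu_1,\dots,\boldsymbol\nu_S$, and task-irrelevant features $\boldsymbol\xi_1,\dots,\boldsymbol\xi_L$. We index these by $G$, $\tau$ and $l$, and call the first two kinds task-relevant.

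An example of client $k$ has a label $y\in\{\pm1\}$ and an image feature $\mathbf g$. Its coordinates $G$ and $\tau(k)$ equal $y$, and its other task-relevant coordinates vanish. The coordinates $g_l$ are $\mathcal N(0,\sigma_p^2)$, independent across coordinates and examples, and independent of the labels.

The text encoder of [1], with fixed class prompts $\mathbf p_\pm$, is

$$
h(\mathbf p,\mathbf p_\pm)=\sigma(\mathbf W\mathbf p+\mathbf W\mathbf p_\pm)-\sigma(-\mathbf W\mathbf p+\mathbf W\mathbf p_\pm).
$$

Put $F(\mathbf p)=h(\mathbf p,\mathbf p_+)-h(\mathbf p,\mathbf p_-)$ and $b_j^\pm=\langle\mathbf w_j,\mathbf p_\pm\rangle$. Coordinate $j$ of $F(\mathbf p)$ is an odd function of the coefficient $u_j=\langle\mathbf w_j,\mathbf p\rangle$:

$$
F_j(u)=\sigma(b_j^++u)-\sigma(b_j^+-u)-\sigma(b_j^-+u)+\sigma(b_j^--u).
$$

The activation is left unspecified in [1]. Except in Section 6.3, we take $\sigma$ to be smooth, with each derivative of positive order bounded. Examples are softplus, GELU, and $x/(1+e^{-\beta x})$ with $\beta>0$. We also take $\|\boldsymbol\xi_l\|=1$ and replace the small initialization of [1] by zero.

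## 4 Analysis Framework for Prompt Portfolios

Proofs for this section and the next are in the appendix.

**Test performance.** A client forms $\mathbf v=\sum_a\theta_aF(\mathbf p_a)$ and predicts the sign of $\langle\mathbf g,\mathbf v\rangle$, breaking ties at random. Its test margin is Gaussian, so its test error is $\Phi(-\mathrm{SR}_k)$, where

$$
\mathrm{SR}_k=\frac{v_G+v_{\tau(k)}}{\sigma_p\big(\sum_lv_l^2\big)^{1/2}},\qquad 0/0:=0 .
$$

This is the income-to-risk, or Sharpe, ratio.

**Coefficient ratios.** Collect the training data at coordinate $j$ in the vector $\boldsymbol\zeta_j\in\mathbb R^N$ with entries $\zeta_{ji}=\|\mathbf w_j\|^2y_ig_{ij}/\sigma_p$. The vectors $\boldsymbol\zeta_l$ are independent standard Gaussians. Set

$$
\kappa_G=\|\boldsymbol\mu_G\|^2/\sigma_p,\qquad \kappa_k=\|\boldsymbol\nu_{\tau(k)}\|^2/\sigma_p .
$$

Then $\boldsymbol\zeta_G=\kappa_G\mathbf 1$, and $\boldsymbol\zeta_{\tau(k)}$ is $\kappa_k$ times the indicator of the examples of type $\tau(k)$. For $\mathbf e_G=\mathbf 1/\sqrt N$ and $\mathbf e_k=\mathbf 1_{I_k}/\sqrt n$, define

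$$
\begin{aligned}
R_{G,k}&=\langle\mathbf e_G,\boldsymbol\zeta_G+\boldsymbol\zeta_{\tau(k)}\rangle=(K\kappa_G+\chi_k\kappa_k)\sqrt{n/K},\\
R_{L,k}&=\langle\mathbf e_k,\boldsymbol\zeta_G+\boldsymbol\zeta_{\tau(k)}\rangle=(\kappa_G+\kappa_k)\sqrt n .
\end{aligned}
$$

Up to the encoder slopes $F_j'(0)$, these are the ratios of task-relevant to typical task-irrelevant coefficients after one step of PromptFL and of CoOp.

**Trained prompts.** Let $\varrho_i(\mathbf p)=y_i\langle\mathbf g_i,F(\mathbf p)\rangle$ be the margin on example $i$. In the *flow regime*, a prompt is any endpoint of

$$
\dot{\mathbf p}=\sigma_p^{-1}\sum_{i=1}^N\omega_i(t)\nabla\varrho_i(\mathbf p),\qquad\mathbf p(0)=0. \tag{1}
$$

The integrable weights $\omega_i$ may have either sign and may depend on the data and on other prompts. Thus (1) includes gradient flow on any smooth function of the training margins, joint training of a mixture, and the small-step limit of FedAvg.

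In the *linearized regime*, $\nabla\varrho_i(\mathbf p)$ is replaced by $\nabla\varrho_i(0)$. This includes a single gradient step of any size. In both regimes, we call $\boldsymbol\lambda=\int\boldsymbol\omega\,dt$ the *weight vector* of the prompt.

**Lemma 4.1 (Feature Representation).** *In either regime, a prompt is determined by its weight vector. Denoting it by $\mathbf p(\boldsymbol\lambda)$, we have*

$$
[F(\mathbf p(\boldsymbol\lambda))]_j=\psi_j(\langle\boldsymbol\lambda,\boldsymbol\zeta_j\rangle),\qquad \psi_j=F_j\circ U_j .
$$

*Here $U_j'=F_j'(U_j)$ with $U_j(0)=0$ in the flow regime, and $U_j(x)=F_j'(0)x$ in the linearized regime. Each $\psi_j$ is odd. For every $q\ge1$, the derivative $\psi_j^{(q)}$ is bounded uniformly in $j$.*

**Definition 4.2 (Portfolio).** Fix one regime, a constant $B\ge1$, and integers $r,s\ge0$ with $m=r+s\ge1$. An *$(r,s)$-portfolio* has $r$ global prompts shared by all clients. Each client $k$ also has $s$ local prompts, whose weight vectors are supported on $I_k$. All weight vectors have norm at most $B$, and each client chooses its own real mixing coefficients. The portfolio is *long-only* if all mixing coefficients and all entries of the weight vectors are nonnegative.

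The norm bound keeps typical task-irrelevant coefficients $O(1)$, as they are in the training dynamics theorem of [1]. Section 6.4 shows that it cannot be dropped.

**Assumption 4.3.** Call coordinate $j$ *nondegenerate* if $|\psi_j^{(q)}(0)|\ge\gamma$ for all odd $q\le2m-1$, where $\gamma>0$ is fixed.

1. All task-relevant coordinates and at least half of the task-irrelevant coordinates are nondegenerate.
2. For each such $q$, the sign of $\psi_j^{(q)}(0)$ is the same on all task-relevant coordinates.
3. $\kappa_G\sqrt n\ge1$. In particular, $R_{G,k},R_{L,k}\ge1$.

The second condition is needed only for the construction. It holds, for example, when the task-relevant coordinates share one pair $(b^+,b^-)$. The first condition is generic in the following sense.

**Lemma 4.4 (Generic Class Prompts).** *For the three activations named in Section 3, in either regime, almost every $(b^+,b^-)\in\mathbb R^2$ gives $\psi^{(q)}(0)\ne0$ for all odd $q$.*

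## 5 PromptHedge: An Optimal Prompt Portfolio

### 5.1 PromptHedge Method

Let $\mathbf e$ be a unit vector, $t$ a scalar, $d\ge1$ an integer, and $D=2d-1$. The *$d$-prompt hedge* along $t\mathbf e$ is

$$
\mathbf p_a=\mathbf p\big((-1)^a(D-2a)\,t\mathbf e\big),\qquad \theta_a=2^{1-D}\binom Da,\qquad a=0,\dots,d-1. \tag{2}
$$

The coefficients are positive and sum to one. For $d=2$ in the linearized regime, (2) applies the mixing rule of PromptFolio to $3\mathbf p$ and $-\mathbf p$, with coefficients $1/4$ and $3/4$.

> **Algorithm 1 (PromptHedge)**
>
> 1. Each client sends its average margin gradient at $\mathbf p=0$ to the server.
> 2. The server broadcasts the $r$-prompt hedge along $t\mathbf e_G$, with $0<|t|\le c/\max_kR_{G,k}$.
> 3. Client $k$ forms the $s$-prompt hedge along $t_k\mathbf e_k$, with $0<|t_k|\le c/R_{L,k}$.
> 4. Client $k$ uses the global hedge if $R_{G,k}^{2r-1}\ge R_{L,k}^{2s-1}$, and the local hedge otherwise.
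>
> In each hedge, the sign of the scale is that of $\psi_G^{(D)}(0)$.

By Lemma 4.1, the averaged gradient determines the global prompts in both regimes, so one round suffices. If $r=0$ or $s=0$, the corresponding hedge is omitted, as is the corresponding term in every bound below.

### 5.2 Analysis for PromptHedge

**Theorem 5.1 (Hedging Gain).** *Under Assumption 4.3, with probability at least $1-C(1+sK)/L^2$, Algorithm 1 returns an $(r,s)$-portfolio such that every client satisfies*

$$
\mathrm{SR}_k\ge c\,\frac{R_{G,k}^{2r-1}+R_{L,k}^{2s-1}}{\sigma_p\sqrt L}.
$$

Algorithm 1 weights examples equally and never mixes a global prompt with a local one. Our main theorem shows that these simplifications cost only a constant factor.

**Theorem 5.2 (Limit of Prompt Portfolios).** *Let Assumption 4.3 hold, let $\varepsilon\in(0,1)$, and let $L\ge CN$. With probability at least $1-e^{-cL}$, the following hold simultaneously for all $(r,s)$-portfolios.*

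*(a) All but at most $\varepsilon K+r$ clients satisfy*

$$
\mathrm{SR}_k\le C\,\frac{R_{G,k}^{2r-1}+R_{L,k}^{2s-1}}{\sigma_p\sqrt L}.
$$

*(b) If the portfolio is long-only, then (a) holds with both exponents equal to one.*

*(c) Every client satisfies*

$$
\mathrm{SR}_k\le C\,\frac{\big((\kappa_G+\kappa_k)\sqrt N\big)^{2m-1}}{\sigma_p\sqrt L}.
$$

*This remains true if each client has $m$ prompts of its own, trained on all the data.*

For $r=s=1$, part (a) limits the global–local architecture of [1]. On a typical client, no margin-based objective or mixing coefficient, including a negative one, gains more than a constant factor over the better of one small step of PromptFL and one small step of CoOp. Two global prompts reach $R_{G,k}^3$ instead.

Some exceptions in (a) are unavoidable, since a global prompt can be used to hedge one client's local prompt. When $K$ is bounded, as in [1], taking $\varepsilon<1/K$ leaves at most $r$ exceptions.

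We next treat PromptFolio directly, without the flow idealization or a norm assumption. Each client takes $E$ full-batch steps of size $\eta$ per round on the average two-class cross-entropy $\log(1+e^{-\varrho_i})$, where

$$
\varrho_i=(1-\theta)\varrho_i(\mathbf p_{G,k})+\theta\varrho_i(\mathbf p_{L,k}).
$$

The server then averages the prompts $\mathbf p_{G,k}$. This is Algorithm 1 of [1] with cross-entropy loss. The appendix of [1] computes with a variant that involves only the true class.

**Theorem 5.3 (Limit of PromptFolio).** *Suppose that $F_l'(0)^2\ge\gamma$ on at least half of the task-irrelevant coordinates, that $|b_j^\pm|\le B$ on the task-relevant coordinates, and that $L\ge CN^2\log L$. With probability at least $1-C/L$, the following holds for every $\theta\in[0,1]$, every $E$, and every step size $\eta$ and total number of steps $T$ with*

$$
\eta\le\frac{c}{\sigma_p\sqrt N\log L},\qquad T\le c\exp\!\Big(\frac{c\,\sigma_pL}{N^{3/2}\log L}\Big).
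$$

*At the end of each round, all but at most $\varepsilon K$ clients satisfy*

$$
\mathrm{SR}_k\le C\,\frac{R_{G,k}+R_{L,k}}{\sigma_p\sqrt L},
$$

*and every client satisfies $\mathrm{SR}_k\le C(\kappa_G+\kappa_k)\sqrt N/(\sigma_p\sqrt L)$.*

## 6 Examples

In this section all feature norms and $\sigma_p$ equal one, so $\sqrt N\le R_{G,k}\le2\sqrt N$. We let $L\to\infty$, keeping the values $b_j^\pm$ bounded. Outside Section 6.3, Assumption 4.3 is in force.

### 6.1 Sample complexity of $m$ prompts

**Corollary 6.1.** *If $N/L^{1/(2m-1)}\to\infty$, then PromptHedge with $m$ global prompts has error $o(1)$ on every client. If $N/L^{1/(2m-1)}\to0$, then every portfolio with $m$ prompts per client has error at least $1/2-o(1)$ on every client. Both statements hold with probability tending to one.*

This follows from Theorems 5.1 and 5.2(c). One, two and three prompts therefore need on the order of $L$, $L^{1/3}$ and $L^{1/5}$ examples.

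### 6.2 Two prompts against two prompts

Take $N=\Theta(L^{2/5})$. By Theorem 5.3, PromptFolio has error at least $1/2-O(L^{-3/10})$ on every client. This holds for every $\theta$ and $E$, every permitted step size, and up to $\exp(L^{1/3})$ steps. By Theorem 5.1, two hedged global prompts have error at most $\exp(-cL^{1/5})$ after one round. Both statements hold with probability $1-O(1/L)$.

### 6.3 A risk-free portfolio for ReLU

Let $\sigma$ be ReLU and $b_j^\pm=\pm1$. Then $F_j(u)=2\,\mathrm{clip}(u)$, where clip is the projection onto $[-1,1]$. In the linearized regime, $\psi(x)=2\,\mathrm{clip}(2x)$.

**Proposition 6.2.** *If $N\ge16\log L$, then with probability at least $1-2/L$, a two-prompt hedge has zero test error on every client.*

*Proof.* The function $f(x)=\frac34\psi(x)+\frac14\psi(-3x)$ vanishes for $|x|\le1/6$, is nonnegative for $x\ge0$, and satisfies $f(1/3)=1/2$. The hedge along $-\mathbf e_G/(3\sqrt N)$ has

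$$
v_j=f\big(\langle\mathbf e_G,\boldsymbol\zeta_j\rangle/(3\sqrt N)\big).
$$

Hence $v_G=1/2$ and every $v_\tau\ge0$. All $v_l$ vanish unless some $|\langle\mathbf e_G,\boldsymbol\zeta_l\rangle|$ exceeds $\sqrt N/2$. That event has probability at most $2Le^{-N/8}\le2/L$. ∎

The proof of Theorem 5.3 also covers this encoder. Thus PromptFolio has error at least $1/2-o(1)$ when $N=\Theta(\log L)$.

### 6.4 Why the class of prompts must be restricted

An arbitrary prompt can have zero error: take a small multiple of $\boldsymbol\mu_G$ with the correct sign.

The norm bound is also necessary. In the flow regime, let $\mathbf d$ be the difference of two standard basis vectors indexed by $I_k$. Mix $\mathbf p(t\mathbf d+\mathbf e_k)$ and $\mathbf p(-t\mathbf d)$ equally. Each $\psi_j$ is bounded, and it is nondecreasing because $\psi_j'=F_j'(U_j)^2$. As $t\to\infty$, every $v_l$ therefore tends to zero almost surely. The income stays at a fixed positive value, since $\mathbf d$ is orthogonal to every task-relevant $\boldsymbol\zeta_j$. Hence $\mathrm{SR}_k\to\infty$.

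## 7 Conclusion

In the model of [1], each additional prompt of the same kind can raise the exponent of the coefficient ratio by two, and no more. Combining the global and local kinds changes only the constant on a typical client.

These results concern an encoder that acts coordinatewise in the feature basis, with zero initialization and a fixed number of prompts. The lower bounds do not cover parameter regularizers or multi-step discrete training with signed weights. We have run no experiments, and whether hedging helps with a deep text encoder remains open.

## Appendix A. Analysis framework

**Proof of Lemma 4.1.** The prompt stays in the row space of $\mathbf W$, so its coefficients determine it. By orthogonality, (1) reads

$$
\dot u_j=F_j'(u_j)\langle\boldsymbol\omega,\boldsymbol\zeta_j\rangle .
$$

Since $F_j'$ is bounded and Lipschitz, the unique solution is $u_j(t)=U_j(\langle\int_0^t\boldsymbol\omega,\boldsymbol\zeta_j\rangle)$. The linearized case is immediate. As $F_j'$ is even, both $U_j$ and $\psi_j$ are odd.

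In the linearized regime, $\psi_j^{(q)}=F_j'(0)^q\,F_j^{(q)}\circ U_j$. In the flow regime, $\psi_j^{(q)}=(\mathcal D^qF_j)\circ U_j$, where $\mathcal D=F_j'\frac{d}{du}$. By induction, $\mathcal D^qF_j$ is a homogeneous polynomial of degree $q+1$ in $F_j',\dots,F_j^{(q)}$. Its coefficients are nonnegative, and it contains the monomial $(F_j')^qF_j^{(q)}$. Boundedness follows from $|F_j^{(q)}|\le4\|\sigma^{(q)}\|_\infty$. ∎

**Proof of Lemma 4.4.** Fix an odd $q$. The value $\psi^{(q)}(0)$ is real analytic in $(b^+,b^-)$. Its zero set is therefore null if it is nonzero somewhere.

The even derivatives of $F$ vanish at zero. For odd $i$,

$$
F^{(i)}(0)=2\big(\sigma^{(i)}(b^+)-\sigma^{(i)}(b^-)\big).
$$

As $x\to-\infty$, the derivative $\sigma^{(i)}(x)$ is asymptotic to $e^x$ for softplus, to $-|x|^i\Phi'(x)$ for GELU, and to $\beta^ixe^{\beta x}$ for the third activation. Choose $b^+$ sufficiently negative, and then $b^-$ much more negative. The numbers $F'(0),F'''(0),\dots,F^{(q)}(0)$ are then nonzero and have a common sign. Since $q+1$ is even, the formulas above give $\psi^{(q)}(0)>0$. A countable union over $q$ finishes the proof. ∎

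## Appendix B. Theoretical analysis for PromptHedge

**Proof of Theorem 5.1.** The mean value formula for finite differences gives

$$
\sum_{a=0}^D(-1)^a\binom Da\psi_j\big((D-2a)x\big)=(2x)^D\psi_j^{(D)}(x^*)
$$

for some $|x^*|\le D|x|$. Since $D$ and $\psi_j$ are odd, the terms $a$ and $D-a$ are equal. Writing $x_j=\langle\mathbf e,\boldsymbol\zeta_j\rangle$, we see that the hedge (2) has

$$
v_j=(tx_j)^D\,\psi_j^{(D)}(x_j^*),\qquad|x_j^*|\le D|tx_j|. \tag{3}
$$

Consider either hedge of client $k$, and let $R=x_G+x_{\tau(k)}\ge1$ be its coefficient ratio. Both summands are nonnegative, and $|t|R\le c$. For small $c$, every weight vector has norm at most $D|t|\le1\le B$.

Since $\psi_j^{(D+1)}$ is bounded, for small $c$ the factors $\psi_j^{(D)}(x_j^*)$ at $j=G,\tau(k)$ have modulus at least $\gamma/2$ and the same sign as $t$. Hence

$$
v_G+v_{\tau(k)}\ge\tfrac\gamma2|t|^D\big(x_G^D+x_{\tau(k)}^D\big)\ge c|t|^DR^D .
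$$

The $x_l$ are independent standard normals. Markov's inequality for the fourth central moment gives $\sum_lx_l^{2D}\le CL$, except with probability $C/L^2$. By (3), $\sum_lv_l^2\le Ct^{2D}L$ on this event. Thus $\mathrm{SR}_k\ge cR^D/(\sigma_p\sqrt L)$.

Take a union bound over the at most $1+sK$ directions used. Step 4 selects the larger of the two terms, which is at least half their sum. ∎

## Appendix C. The lower bound

We show that the same finitely many moments bound the income from above and the risk from below. We then separate the global moments from the local ones.

### C.1 Moments bound the income

**Lemma C.1.** *Let $1\le d\le m$, let $\theta_1,\dots,\theta_d\in\mathbb R$, and let $t_1,\dots,t_d\in[-B,B]$. Put*

$$
f(x)=\sum_a\theta_a\psi_j(t_ax),\qquad \mu_q=\sum_a\theta_at_a^q,\qquad \mu=\max_{q\text{ odd},\,q\le2d-1}|\mu_q| .
$$

*Then, for all real $x$,*

$$
|f(x)|\le C\mu(1+|x|)^{2d-1}, \tag{4}
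$$

$$
\Big|f(x)-\sum_{q\text{ odd},\,q\le2d-1}\frac{\psi_j^{(q)}(0)}{q!}\mu_qx^q\Big|\le C\mu|x|^{2d}. \tag{5}
$$

*Proof.* Let $\varphi$ be smooth and odd. Let $P$ be its Lagrange interpolant on the set $\{\pm t_1,\dots,\pm t_d\}$, with repetitions removed. Then $\deg P\le2d-1$. The node set is symmetric, so uniqueness implies that $P$ is odd.

In Newton's form of $P$, the coefficient of order $q$ equals $\varphi^{(q)}(t^*)/q!$ for some $t^*\in[-B,B]$. It multiplies a monic polynomial with roots in $[-B,B]$. Also $|\varphi|\le B\sup|\varphi'|$ on that interval. Thus every monomial coefficient of $P$ is bounded by $C\max_{1\le q\le2d-1}\sup|\varphi^{(q)}|$, however close the nodes are. Since $\sum_a\theta_a\varphi(t_a)=\sum_a\theta_aP(t_a)$,

$$
\Big|\sum_a\theta_a\varphi(t_a)\Big|\le C\mu\max_{1\le q\le2d-1}\ \sup_{[-B,B]}|\varphi^{(q)}| .
$$

Taking $\varphi(t)=\psi_j(tx)$ proves (4). For (5), take $\varphi(t)=(\psi_j-Q)(tx)$, where $Q$ is the Taylor polynomial of $\psi_j$ at zero of degree $2d-1$. Taylor's theorem gives $|\varphi^{(q)}(t)|\le C|x|^q|Bx|^{2d-q}\le C|x|^{2d}$ on $[-B,B]$. ∎

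### C.2 The same moments bound the risk

For coefficients $\theta_a$ and weight vectors $\boldsymbol\lambda_a$, $a\in[m]$, define

$$
f_j(\mathbf z)=\sum_a\theta_a\psi_j(\langle\boldsymbol\lambda_a,\mathbf z\rangle),\qquad M_q(\mathbf z)=\sum_a\theta_a\langle\boldsymbol\lambda_a,\mathbf z\rangle^q .
$$

Thus $v_j=f_j(\boldsymbol\zeta_j)$. From now on, $q$ ranges over the odd integers up to $2m-1$. Set

$$
\|M_q\|=\sup_{\|\mathbf z\|=1}|M_q(\mathbf z)|,\qquad \mathcal M=\max_q\|M_q\| .
$$

**Lemma C.2.** *Let $L\ge CN$. With probability at least $1-e^{-cL}$,*

$$
\sum_lv_l^2\ge cL\mathcal M^2
$$

*holds simultaneously for all real $\theta_a$ and all $\|\boldsymbol\lambda_a\|\le B$.*

*Proof.* The case $\mathcal M=0$ is trivial, so rescale the coefficients to make $\mathcal M=1$. Let $V$ be the span of the weight vectors. Then $\dim V\le m$, and $f_l$ and $M_q$ depend only on the projection onto $V$. Applying (5) along the line through $\mathbf z$ gives

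$$
\Big|f_l(\mathbf z)-\sum_q\frac{\psi_l^{(q)}(0)}{q!}M_q(\mathbf z)\Big|\le C\|\mathbf z\|^{2m}. \tag{6}
$$

*Step 1: a radius at which one degree dominates.* Fix a large constant $H$ and a small constant $\delta_0\le1$. Consider the radii $\delta=\delta_0H^{-i}$ for $0\le i\le m^2$, and the numbers $A_q=\|M_q\|\delta^q$.

Between consecutive radii, the ratio of two nonzero numbers $A_q,A_{q'}$ changes monotonically by a factor of at least $H^2$. It therefore lies in $(1/H,H)$ for at most one radius. There are fewer than $m^2$ pairs. So at some radius the largest number, say $A=A_{q^*}$, is at least $H$ times every other one. Since $\mathcal M=1$, we also have $A\ge\delta^{2m-1}$.

*Step 2: a region where every nondegenerate coordinate is large.* Choose a unit vector $\mathbf e\in V$ with $|M_{q^*}(\mathbf e)|=\|M_{q^*}\|$. Norms on homogeneous polynomials of bounded degree in at most $m$ variables are equivalent. Hence the gradient of $M_{q^*}$ is at most $C\|M_{q^*}\|$ on the ball of radius two. There is thus a constant $c_1\in(0,1)$, depending only on $m$, such that $|M_{q^*}|\ge\|M_{q^*}\|/2$ within distance $c_1$ of $\mathbf e$.

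Let $\mathbf z\in V$ satisfy $\|\mathbf z-\delta\mathbf e\|\le c_1\delta$. For every nondegenerate $l$, (6) gives

$$
|f_l(\mathbf z)|\ge\frac{\gamma A}{2(2m)!}-\frac{CA}{H}-C\delta^{2m}
\ge A\Big(\frac{\gamma}{2(2m)!}-\frac CH-C\delta_0\Big).
$$

Here $C$ does not depend on $H$ or $\delta_0$. Choose them to make the bracket positive. As $\delta\ge\delta_0H^{-m^2}$, we obtain $|f_l(\mathbf z)|\ge c$ throughout this ball.

The ball contains a cube in $V$ of half-side $c_1\delta/\sqrt m$. Its preimage under the projection onto $V$ is an intersection of at most $2m$ half-spaces of $\mathbb R^N$. This preimage has standard Gaussian measure at least a constant $p_0>0$, and $|f_l|\ge c$ on it for every nondegenerate $l$.

*Step 3: uniformity.* Intersections of $2m$ half-spaces in $\mathbb R^N$ have VC dimension at most $d_0=\lceil4m(N+1)\log_2(6m)\rceil$ [16]. For $L'\ge d_0$ independent samples, the VC inequality [17, Chapters 12–13] bounds the probability that some set in this class has empirical measure more than $u$ away from its true measure by

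$$
8(eL'/d_0)^{d_0}e^{-L'u^2/32}.
$$

Apply it with $u=p_0/2$ to the vectors $\boldsymbol\zeta_l$ of the $L'\ge L/2$ nondegenerate coordinates. For $L\ge CN$, the failure probability is at most $e^{-cL}$. Outside this event, every region from Step 2 contains at least $p_0L/4$ of these vectors. Each contributes at least a constant to $\sum_lv_l^2$. ∎

### C.3 Shared prompts cannot specialize to many clients

Let $V_G$ be the span of the $r$ global weight vectors, and let $\Pi$ be the orthogonal projection onto it. Let $P_k$ be the coordinate projection onto $I_k$.

**Lemma C.3.** *All but at most $r$ clients satisfy*

$$
\|P_k\boldsymbol\lambda\|^2\le\frac r{r+1}\|\boldsymbol\lambda\|^2\quad\text{for all }\boldsymbol\lambda\in V_G. \tag{7}
$$

*All but at most $\varepsilon K$ clients satisfy*

$$
\|\Pi\boldsymbol\zeta_j\|\le CR_{G,k}\quad\text{for }j=G,\tau(k). \tag{8}
$$

*Proof.* Both claims are trivial for $r=0$. Otherwise, a client violating (7) has $\operatorname{tr}(P_k\Pi)=\|P_k\Pi\|_F^2>r/(r+1)$. These traces sum to at most $r$, so at most $r$ clients violate it.

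Let $\mathbf d_\tau$ be the normalized indicator of the examples of type $\tau$, for each type that occurs. These vectors are orthonormal, so

$$
\sum_k\frac{\|\Pi\mathbf d_{\tau(k)}\|^2}{\chi_k}=\sum_\tau\|\Pi\mathbf d_\tau\|^2\le r .
$$

At most $\varepsilon K$ summands on the left exceed $r/(\varepsilon K)$. For the other clients,

$$
\|\Pi\boldsymbol\zeta_{\tau(k)}\|=\kappa_k\sqrt{n\chi_k}\,\|\Pi\mathbf d_{\tau(k)}\|\le\sqrt{r/\varepsilon}\,\chi_k\kappa_k\sqrt{n/K}\le CR_{G,k}.
$$

Finally, $\|\Pi\boldsymbol\zeta_G\|\le\kappa_G\sqrt N\le R_{G,k}$. ∎

### C.4 Proof of Theorem 5.2

Work on the event of Lemma C.2, and fix a portfolio and a client $k$. Applying (4) with $d=m$ along the line through $\boldsymbol\zeta_j$ gives

$$
|v_j|\le C\mathcal M(1+\|\boldsymbol\zeta_j\|)^{2m-1}.
$$

If $\mathcal M=0$, then $\mathbf v=0$ and there is nothing to prove. Otherwise, (c) follows from Lemma C.2 and the bound $\|\boldsymbol\zeta_j\|\le(\kappa_G+\kappa_k)\sqrt N$ for $j=G,\tau(k)$.

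Now suppose that $k$ satisfies (7) and (8). Split $M_q=M_q^G+M_q^L$ and $f_j=f_j^G+f_j^L$ into their global and local parts. We first show that the two parts of $M_q$ cannot nearly cancel.

By (7), the symmetric operator $J=\Pi(I-P_k)|_{V_G}$ has all eigenvalues at least $1/(r+1)$. For a unit vector $\mathbf e\in V_G$, put $\mathbf z=(I-P_k)J^{-1}\mathbf e$. Then

$$
\Pi\mathbf z=\mathbf e,\qquad P_k\mathbf z=0,\qquad\|\mathbf z\|\le r+1 .
$$

The first two identities give $M_q^G(\mathbf e)=M_q(\mathbf z)$. Consequently,

$$
\|M_q^G\|\le(r+1)^q\|M_q\|\le C\mathcal M,\qquad \|M_q^L\|\le\|M_q\|+\|M_q^G\|\le C\mathcal M. \tag{9}
$$

For $j=G,\tau(k)$, we have $v_j=f_j^G(\Pi\boldsymbol\zeta_j)+f_j^L(P_k\boldsymbol\zeta_j)$ and $\|P_k\boldsymbol\zeta_j\|\le R_{L,k}$. Apply (4) with $d=r$ to the first term and with $d=s$ to the second. By (8) and (9),

$$
|v_j|\le C\mathcal M\big(R_{G,k}^{2r-1}+R_{L,k}^{2s-1}\big).
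$$

Lemma C.2 now gives (a).

For a long-only portfolio, use $|\psi_j(x)|\le C|x|$ and the nonnegativity of the task-relevant $\boldsymbol\zeta_j$ to obtain

$$
|v_j|\le C\sum_a\theta_a\langle\boldsymbol\lambda_a,\boldsymbol\zeta_j\rangle
=C\big(M_1^G(\Pi\boldsymbol\zeta_j)+M_1^L(P_k\boldsymbol\zeta_j)\big)\le C\mathcal M(R_{G,k}+R_{L,k}).
$$

Lemma C.2 gives (b). ∎

## Appendix D. Coefficient dynamics of PromptFolio

We prove Theorem 5.3. Besides the hypothesis on $F_l'(0)$, the proof uses only

$$
|F_j'|\le C,\qquad |F_l'(u)-F_l'(0)|\le Cu^2,\qquad |F_j|\le C\ \text{ for task-relevant }j. \tag{10}
$$

For smooth activations, the second bound holds because $F_l'$ is even and $F_l'''$ is bounded. The third follows from $|F_j|\le2\|\sigma'\|_\infty|b_j^+-b_j^-|$. All three also hold for the encoder of Section 6.3.

**Concentration.** For $d=2,4$, let $\mathbf H^{(d)}=\sum_lF_l'(0)^d\boldsymbol\zeta_l\boldsymbol\zeta_l^\top$. Gaussian tail bounds, Bernstein's inequality and a union bound give, with probability at least $1-C/L$,

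$$
\max_{l,i}|\zeta_{li}|\le Z:=C\sqrt{\log L},\qquad H^{(d)}_{ii}\ge cL,\qquad |H^{(d)}_{ii'}|\le C\sqrt{L\log L}\quad(i\ne i').
$$

Since $L\ge CN^2\log L$, Gershgorin's theorem gives $\mathbf H^{(4)}\succeq cL\,\mathbf I$. We work on this event.

**Weights.** Let $\delta_i=\eta\sigma_p/\big(n(1+e^{\varrho_i})\big)$, and let $\alpha_i$ be the sum of its values over the steps taken so far. A step on client $k$ adds

$$
\vartheta F_j'(u_j)\sum_{i\in I_k}\delta_i\zeta_{ji}
$$

to $u_j$. Here $\vartheta=\theta$ for the local prompt and $\vartheta=1-\theta$ for the client's copy of the global prompt.

Attach to each prompt a vector $\boldsymbol\lambda\ge0$. It starts at zero, gains $\vartheta\delta_i$ in each entry $i\in I_k$ at every step, and is averaged whenever the prompt is. By induction,

$$
u_j=\sum_i\lambda_id_{ji}\zeta_{ji}, \tag{11}
$$

where each $d_{ji}$ is a convex combination of values of $F_j'$ at earlier iterates.

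For client $k$, put $\boldsymbol\beta=(1-\theta)\boldsymbol\lambda_{G,k}+\theta\boldsymbol\lambda_{L,k}$. Averaging divides each global increment by $K$ exactly once, so

$$
\beta_i\ge\Big(\theta^2+\frac{(1-\theta)^2}K\Big)\alpha_i\ge\frac{\alpha_i}{2K}\qquad(i\in I_k). \tag{12}
$$

**The weights stay small.** Set $\bar\alpha=c_1/(n\sqrt N\log L)$ for a small constant $c_1$. We show by induction that $\alpha_i\le\bar\alpha$ for all $i$ up to time $T$.

As long as this holds, every prompt has $\|\boldsymbol\lambda\|_1\le2n\bar\alpha$, and so $\|\boldsymbol\beta\|_1\le2n\bar\alpha$. By (11), all iterates so far have $|u_l|\le Cn\bar\alpha Z$. Then (10) and (11) give

$$
\big|v_l-F_l'(0)^2\langle\boldsymbol\beta,\boldsymbol\zeta_l\rangle\big|\le C(n\bar\alpha)^2Z^3\|\boldsymbol\beta\|_1\le\frac{Cc_1^2}{NZ}\|\boldsymbol\beta\|_1. \tag{13}
$$

Suppose that $\alpha_i\ge\bar\alpha/2$ for some $i\in I_k$. Combining (12), (13) and the bounds on $\mathbf H^{(2)}$ yields

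$$
\sum_l\zeta_{li}v_l\ge\frac{cL\bar\alpha}{4K}-2n\bar\alpha\Big(C\sqrt{L\log L}+\frac{Cc_1^2L}N\Big)\ge\frac{c'L\bar\alpha}K ,
$$

for $c_1$ small and $L\ge CN^2\log L$. The task-relevant coordinates contribute at least $-C$ to the margin. Therefore

$$
\varrho_i\ge\frac{c\,\sigma_pL}{N^{3/2}\log L}-C\ge\log T .
$$

The step size condition gives $\delta_i\le\frac14\bar\alpha\min(1,e^{-\varrho_i})$. Thus $\alpha_i\le3\bar\alpha/4$ when it first reaches $\bar\alpha/2$, and each later step adds at most $\bar\alpha/(4T)$. This closes the induction.

**Test performance.** By (13), the bound on $\mathbf H^{(4)}$, and $\|\boldsymbol\beta\|_1\le\sqrt N\|\boldsymbol\beta\|$,

$$
\Big(\sum_lv_l^2\Big)^{1/2}\ge c\sqrt L\,\|\boldsymbol\beta\|. \tag{14}
$$

If $\boldsymbol\beta=0$, then $\mathbf v=0$ and $\mathrm{SR}_k=0$. Otherwise, for $j=G,\tau(k)$, (10) and (11) give $|v_j|\le C\langle\boldsymbol\beta,\boldsymbol\zeta_j\rangle$. Cauchy–Schwarz and (14) prove the bound stated for every client.

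At the end of a round, all clients share one vector $\boldsymbol\lambda_G$. By nonnegativity, both $(1-\theta)\|\boldsymbol\lambda_G\|$ and $\theta\|\boldsymbol\lambda_{L,k}\|$ are at most $\|\boldsymbol\beta\|$. With $\Pi$ the projection onto the span of $\boldsymbol\lambda_G$,

$$
|v_j|\le C\|\boldsymbol\beta\|\big(\|\Pi\boldsymbol\zeta_j\|+\|P_k\boldsymbol\zeta_j\|\big).
$$

By (8), this is at most $C\|\boldsymbol\beta\|(R_{G,k}+R_{L,k})$ for all but at most $\varepsilon K$ clients. Together with (14), this completes the proof. ∎
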